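# Almost Lorenz Dominance: Finite Sample Inference and Optimal Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Sun (2025) construct bootstrap confidence intervals for Lorenz dominance coefficients. Their coverage result is asymptotic, concerns one fixed pair of smooth distributions with more than two moments, and excludes dominance. We construct a bootstrap interval that has at least nominal coverage at every sample size, for upward and downward coefficients of every degree. The only restriction is a bound on the income share of the richest fraction $1/n$ of each population, and some such restriction is necessary. Atoms, infinite variance, dominance, equal Lorenz curves, and arbitrarily dependent matched pairs are allowed. In the regular case, the interval agrees to first order with that of Song and Sun and is efficient. Its length has the optimal order under moments of order $s\in(1,2]$, even when the curves are nearly equal. Under strict Lorenz dominance with power tails, we determine the optimal order of length, which can be smaller than $1/n$, and show that the same interval attains it.

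**Keywords:** almost Lorenz dominance, finite sample coverage, Bayesian bootstrap, heavy tails, optimal confidence intervals

## 1 Introduction

Consider two populations whose incomes have cumulative distribution functions (CDFs) $F_1$ and $F_2$ and Lorenz curves $L_1$ and $L_2$. If $L_1\ge L_2$ everywhere, the first population is the more equal one in the sense of Atkinson (1970). For curves that cross, Zheng (2018) adapts the almost stochastic dominance of Leshno and Levy (2002). He measures the failure of dominance by the fraction $c$ of the area between the curves on which $L_2>L_1$. Song and Sun (2025) extend this *Lorenz dominance coefficient* (LDC) to the upward and downward orders of Aaberge (2009).

The main inference result of Song and Sun (2025, Proposition 2.7) is that a bootstrap interval in the manner of Fang and Santos (2019) has limiting coverage $1-\alpha$. It assumes positive continuous densities, $2+\epsilon$ moments, a condition on the copula of matched pairs, a regular limit law, and $0<c<1$. The authors remark that the result need not be uniform over distributions. We show below that the worst-case coverage of their interval in fact tends to zero.

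This paper provides an interval whose coverage is at least $1-\alpha$ at every sample size (Proposition 2.1). A single bound on top income shares replaces all the conditions just listed. We then compare its length with that of every other valid interval, over the class of distributions whose $s$th moment is bounded relative to the mean. In the following summary, both sample sizes are of order $n$ and $\phi$ is the difference of the curves being compared.

| Case | Length of the interval | Optimality |
|---|---|---|
| $s>2$, $0<c<1$, $\phi\ne0$ a.e., nondegenerate limit | that of the normal interval | sharp constant for each endpoint |
| $1<s\le2$, any sequence of laws with $c$ bounded away from $0$ and $1$ | $\min\{1,\ n^{1/s-1}/\lVert\phi\rVert_1\}$ | order |
| strict Lorenz dominance with power tails, $1-L_2(p)\asymp(1-p)^{\beta_1}$ | $n^{-(1-1/s)(1+1/\beta_1)}$ | order |

The procedure is not told which case holds.

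Several other papers are closely related. Baíllo et al. (2024) obtain limit laws and bootstrap tests for the same ratio at fixed distributions. Beare and Kaji (2026) show that finite variance is necessary and sufficient for root-$n$ convergence of the Lorenz process in $L^1$, and they prove efficiency of the empirical curve. Dispensing with densities in the pointwise limit theory is therefore not our contribution. Deng et al. (2023) convert finite sample bands for a CDF into bands for the Lorenz curve, and such a band is our first step. Light (2026) uses concentration inequalities to bound a related tolerance for multivariate stochastic dominance. Uniform inference for almost *stochastic* dominance is the subject of Cambridge Working Paper in Economics 2654, whose text we have not been able to consult. We know of no earlier interval for an LDC that is both valid in finite samples and efficient, and of no earlier result on optimal lengths in the last two cases of the table.

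Our main external tool is the inequality conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). Ming et al. (2026) and Ramdas and Martinez-Taboada (2026) use it to obtain valid and efficient intervals for means, a goal that goes back to Romano and Wolf (2000). An LDC is a nonsmooth ratio of functionals of two unbounded variables, so further steps are needed. We invert a linear equation for the ratio, as in Fieller (1954). We then maximize over a preliminary confidence set for its unknown ingredients, as in Berger and Boos (1994). The lower bounds on rates use rare large incomes, following Bahadur and Savage (1956) and Devroye et al. (2016).

Section 2 constructs the interval and gives its coverage and length. Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in Appendix A.

**Notation:** Integrals without limits or a named measure are Lebesgue integrals over $(0,1)$. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms on $(0,1)$, $|A|$ for Lebesgue measure, and $h_\pm=\max\{\pm h,0\}$. The standard normal CDF is $\Phi$. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

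## 2 Almost Lorenz Dominance

Let $F_j$ be a CDF on $[0,\infty)$ with mean $\mu_j\in(0,\infty)$. Its quantile function is $Q_j(p)=\inf\{x\ge 0:F_j(x)\ge p\}$, and its Lorenz curve is $L_j(p)=\mu_j^{-1}\int_0^pQ_j$.

Fix a degree $m\ge1$ and a direction $w\in\{u,d\}$. Let $\mathcal I$ be the $(m-1)$-fold iterate of $f\mapsto\int_0^pf$ if $w=u$, and of $f\mapsto\int_p^1f$ if $w=d$. This operator preserves order and increases neither $\|\cdot\|_1$ nor $\|\cdot\|_\infty$.

**Definition 2.1** (Song and Sun, 2025). Let $\mathcal F(h)=\int h_+/\|h\|_1$, with $\mathcal F(0)=0$. The LDC of degree $m$ and direction $w$ is
$$c=\mathcal F(\phi),\qquad \phi=\mathcal I(L_2-L_1).$$

For $\varepsilon\in[0,1]$ and a Borel set $A\subset(0,1)$, define the weight $\theta_{\varepsilon,A}=(1-\varepsilon)1_A+\varepsilon1_{A^c}$. With $A_0=\{\phi>0\}$,
$$\int\theta_{\varepsilon,A_0}\,\phi=(c-\varepsilon)\|\phi\|_1 .\tag{2.1}$$
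Our interval inverts this equation in $\varepsilon$.

### 2.1 Sampling Frameworks

**Assumption 2.1.** For $j=1,2$, we observe an iid sample $X^j_1,\dots,X^j_{n_j}$ from $F_j$, with $n_j\ge2$. Either the two samples are independent, or $n_1=n_2$ and the pairs $(X_i^1,X_i^2)$ are iid with an arbitrary joint law.

A *unit* is one observation in the first framework and one pair in the second. Let $T_n=n_1n_2/(n_1+n_2)$. All limits are taken as $T_n\to\infty$.

**Assumption 2.2.** For given numbers $\tau_j\in(0,1]$, we have $1-L_j(1-1/n_j)\le\tau_j$ for $j=1,2$.

For $s>1$ and $M>1$, let $\mathcal M(s,M)$ be the set of laws of the data, in the given framework, such that $\mathbb E(X^j/\mu_j)^s\le M^s$ for both $j$. By Hölder's inequality, these laws satisfy $1-L_j(1-v)\le Mv^{1-1/s}$. Hence Assumption 2.2 holds on $\mathcal M(s,M)$ with
$$\tau_j=1\wedge Mn_j^{1/s-1}.\tag{2.2}$$

**Remark 2.1.** No bound has to be known if pointwise asymptotic validity is enough. With $\tau_j=1\wedge(\sqrt{n_j}\log n_j)^{-1}$, every fixed pair with $2+\epsilon$ moments satisfies Assumption 2.2 for large $T_n$. This includes every pair allowed by Song and Sun (2025).

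### 2.2 Construction of Preliminary Bounds

Fix $a\in(0,\alpha/8]$. We first treat one sample and omit the index $j$. Put $\kappa=\log(2n^2/a)$. Let $\underline u_i$ and $\overline u_i$ be the $e^{-\kappa}$ and $1-e^{-\kappa}$ quantiles of the $\mathrm{Beta}(i,n+1-i)$ law, and let
$$\eta=1-\underline u_n=1-e^{-\kappa/n}\le\kappa/n .$$
From the order statistics, define
$$\underline Q(p)=\max\{X_{(i)}:\overline u_i\le p\},\qquad \overline Q(p)=\min\{X_{(i)}:\underline u_i\ge p\},$$
where an empty maximum is $0$ and an empty minimum is $X_{(n)}$. Let
$$\underline\mu=\int\underline Q,\qquad \overline\mu=\frac1{1-\kappa\tau}\int\overline Q .$$
If $\kappa\tau\ge1$ or $\underline\mu=0$ for either sample, we report the interval $[0,1]$. Otherwise, let
$$\underline L(p)=\frac1{\overline\mu}\int_0^p\underline Q,\qquad \overline L(p)=1\wedge\frac1{\underline\mu}\int_0^p\overline Q\qquad\text{for }p\le1-\eta,$$
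and let $\underline L(p)=1-\kappa\tau$ and $\overline L(p)=1$ for $p>1-\eta$. Also put $\hat V=(\sum_iX_i^2)^{1/2}/(n\underline\mu)$.

Next we form a confidence set for $A_0$. With $\hat L_j$ the empirical Lorenz curve, define
$$\hat\phi=\mathcal I(\hat L_2-\hat L_1),\qquad \underline\phi=\mathcal I(\underline L_2-\overline L_1),\qquad \overline\phi=\mathcal I(\overline L_2-\underline L_1).$$
Let $\hat c=\mathcal F(\hat\phi)$, $\hat A=\{\hat\phi>0\}$, $\tau_0=\tau_1\vee\tau_2$, and
$$\hat\lambda=\left(\int\frac{\sqrt{\tau_0}}{\sqrt{\tau_0}+\max\{\underline\phi,-\overline\phi,0\}}\right)^{1/4},\qquad \hat N=200\,a^{-3}\hat\lambda\,(\hat V_1+\hat V_2+3\tau_0).$$
The class $\mathcal A$ consists of $\hat A$ and all Borel sets $A$ such that
$$\{\underline\phi>0\}\subset A\subset\{\overline\phi>0\}\quad\text{and}\quad\int_{A\triangle\hat A}|\hat\phi|\le\hat N .\tag{2.3}$$
Here $\hat\lambda$ measures the part of $(0,1)$ on which the sign of $\phi$ is in doubt. The constant in $\hat N$ is crude, and the second condition in (2.3) serves an asymptotic purpose. It keeps the logarithmic factor in the width of the preliminary bounds out of the final interval.

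### 2.3 Bootstrap Confidence Interval

As in the Bayesian bootstrap of Rubin (1981), give each unit an independent standard exponential weight. Draw one further such weight $W_0$, common to both samples. Within a sample, let $W_i$ be the weight attached to $X_i$, and put $\hat W=n^{-1}\sum_{i=1}^nW_i$. Define
$$S^*(p;q,\ell,\nu)=\ell+\frac1{n\nu}\sum_{i=1}^nW_i\{X_i\wedge q-(1-p)q-\ell X_i\}.$$
This is a weighted one-step estimate of $L(p)$, started from a guess $(q,\ell,\nu)$ of $(Q(p),L(p),\mu)$. For $p\le1-\eta$, let
$$\overline L^*(p)=\max S^*+\frac{W_0\overline Q(p)}{n\underline\mu},\qquad
\underline L^*(p)=\min S^*-\frac{W_0\overline Q(p)}{n\underline\mu}-\tau\overline L(p)(\hat W+2W_0),\tag{2.4}$$
where the extrema are over the box $[\underline Q(p),\overline Q(p)]\times[\underline L(p),\overline L(p)]\times[\underline\mu,\overline\mu]$. For $p>1-\eta$, let $\overline L^*=\overline L$ and $\underline L^*=\underline L$.

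Put $\overline\phi^*=\mathcal I(\overline L_2^*-\underline L_1^*)$ and $\underline\phi^*=\mathcal I(\underline L_2^*-\overline L_1^*)$, and define
$$\overline c^*=\sup\Big\{\varepsilon\in[0,1]:\sup_{A\in\mathcal A}\int\theta_{\varepsilon,A}\overline\phi^*\ge0\Big\},\qquad
\underline c^*=\inf\Big\{\varepsilon\in[0,1]:\inf_{A\in\mathcal A}\int\theta_{\varepsilon,A}\underline\phi^*\le0\Big\},$$
with $\sup\emptyset=0$ and $\inf\emptyset=1$. Let
$$\hat\gamma=\alpha/2-a(n_1^{-1}+n_2^{-1}+2\hat\lambda)\in[\alpha/8,\alpha/2].$$
Conditionally on the data, let $\overline c$ be the $1-\hat\gamma$ quantile of $\overline c^*$, and let $-\underline c$ be the $1-\hat\gamma$ quantile of $-\underline c^*$. Our interval is $\mathrm{CI}=[\underline c,\overline c]$.

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, for all $n_1,n_2\ge2$, $m\ge1$, and $w\in\{u,d\}$,*
$$\mathbb P(c>\overline c)\le\alpha/2\quad\text{and}\quad\mathbb P(c<\underline c)\le\alpha/2 .$$
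*In particular, $\mathbb P(c\in\mathrm{CI})\ge1-\alpha$.*

**Remark 2.2.** Proposition 2.1 remains true with a finite number $n_B$ of bootstrap draws. For $k=\lfloor\hat\gamma(n_B+1)\rfloor$, use the $k$th largest draw of $\overline c^*$ and the $k$th smallest draw of $\underline c^*$, and report $[0,1]$ if $k=0$.

**Remark 2.3.** The function $S^*$ is affine in $\ell$, affine in $1/\nu$, and concave in $q$. So its minimum is at a corner of the box, and its maximum has $q$ equal to a weighted sample quantile clipped to the box. Since $\int\theta_{\varepsilon,A}h=\varepsilon\int h+(1-2\varepsilon)\int_Ah$, the extrema over $\mathcal A$ are continuous knapsack problems.

### 2.4 Asymptotic Analysis

The influence function of the Lorenz curve (compare Sun and Beare, 2021) is
$$\psi_j(x,p)=\mu_j^{-1}\{x\wedge Q_j(p)-(1-p)Q_j(p)-L_j(p)x\}.$$
It has mean zero under $F_j$, and $|\psi_j(x,p)|\le1+x/\mu_j$. For $\phi\ne0$, define
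$$f_j(x)=\frac{\int\theta_{c,A_0}\,\mathcal I\psi_j(x,\cdot)}{\|\phi\|_1},\qquad
H_n=\frac1{n_2}\sum_if_2(X_i^2)-\frac1{n_1}\sum_if_1(X_i^1),\qquad\sigma_n^2=\mathrm{Var}(H_n).$$

**Definition 2.2.** A fixed law is *regular* if both incomes have finite variance, $0<c<1$, $|\{\phi=0\}|=0$, and $\liminf T_n\sigma_n^2>0$.

**Proposition 2.2.** *Let Assumption 2.1 hold, let the law be regular, and let $\tau_j=o(n_j^{-1/2})$. Then $\hat c=c+H_n+o_p(\sigma_n)$ and*
$$\underline c=\hat c-z\sigma_n+o_p(\sigma_n),\qquad\overline c=\hat c+z\sigma_n+o_p(\sigma_n).$$
*Consequently $\mathbb P(c\in\mathrm{CI})\to1-\alpha$, whether or not Assumption 2.2 holds.*

The condition on $\tau_j$ holds in Remark 2.1, and it holds under (2.2) when $s>2$. At a regular law that satisfies their assumptions, the interval of Song and Sun (2025) has the same expansion. Finite sample validity thus has no first order cost there. If $|\{\phi=0\}|>0$, our interval may be conservative.

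To study dominance, we use the following condition.

**Assumption 2.3.** There are constants $C_0$, $\beta_0\ge1$, and $\beta_1\in(1-1/s,1]$ such that, for all $p$,
$$L_1(p)\le C_0p^{\beta_0},\qquad1-L_2(p)\le C_0(1-p)^{\beta_1},\qquad L_1(p)-L_2(p)\ge C_0^{-1}p^{\beta_0}(1-p)^{\beta_1}.$$

For example, Pareto distributions with indices $\alpha_1>\alpha_2>s$ satisfy it with $\beta_0=1$ and $\beta_1=1-1/\alpha_2$. Define
$$r_n=T_n^{-\min\{1/2,\,1-1/s\}},\qquad\rho_n=T_n^{-(1-1/s)(1+m/\beta_1)}.$$

**Proposition 2.3.** *Fix $s>1$ and $M>1$, and choose $\tau_j$ by (2.2).*

*(i) Along every sequence of laws in $\mathcal M(s,M)$ with $\phi\ne0$, we have $|\mathrm{CI}|=O_p(1\wedge(r_n/\|\phi\|_1))$.*

*(ii) Let a fixed law in $\mathcal M(s,M)$ satisfy Assumption 2.3, so that $c=0$. Let $n_1\asymp n_2$, and let $m=1$ or $w=d$. Then $\overline c=O_p(\rho_n)$.*

In the Pareto example with $m=1$, $s=2$, and $\alpha_2=3$, we have $\rho_n=T_n^{-5/4}$.

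## 3 Optimality

Call an interval *honest* on a class of laws if it covers $c$ with probability at least $1-\alpha$ under each of them, at the given sample sizes.

**Proposition 3.1.** *Fix $s>1$ and $1<M_0<M$. Let $\mathrm{CI}'$ be any interval that is honest on $\mathcal M(s,M)$.*

*(i) Let $s\le2$ and $c_0\in(0,1/2]$. There is $k>0$ such that, for all large $T_n$ and every law in $\mathcal M(s,M_0)$ with $c\in[c_0,1-c_0]$,*
$$\mathbb P\big(|\mathrm{CI}'|\ge k\{1\wedge(r_n/\|\phi\|_1)\}\big)\ge1/2-\alpha .$$

*(ii) In the setting of Proposition 2.3(ii), with the law in $\mathcal M(s,M_0)$, there is $k>0$ such that $\mathbb P(|\mathrm{CI}'|\ge k\rho_n)\ge1/2-\alpha$ for all large $T_n$.*

Thus both rates in Proposition 2.3 are optimal in these settings, even against an interval designed to be short at the true law. In the regular case the constant is optimal as well.

**Proposition 3.2.** *Let $s>2$ and $1<M_0<M$. Let $\overline c\,'$ be any statistic with $\mathbb P(c>\overline c\,')\le\alpha/2$ on $\mathcal M(s,M)$. At every regular law in $\mathcal M(s,M_0)$ and for every $x>0$,*
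$$\limsup\mathbb P(\overline c\,'<c+x\sigma_n)\le\Phi(x-z)=\lim\mathbb P(\overline c<c+x\sigma_n),$$
*where $\overline c$ is computed with (2.2). The symmetric statement holds for lower bounds.*

The last result shows that a tail restriction is needed, and that such a restriction does not make the earlier interval honest.

**Proposition 3.3.** *(i) An interval contained in $[0,1]$ that is honest on all laws with finite variances has length $1$ with probability at least $1-2\alpha$ under each of them.*

*(ii) Let $m=1$ and $s>1$, and take independent samples of size $n$. There is a sequence of laws, eventually in $\mathcal M(s,2)$, with positive continuous densities on $(0,\infty)$, all moments finite, and $0<c<1$, along which the coverage of the interval of Song and Sun (2025) tends to $0$.*

## 4 Conclusion

Lorenz dominance coefficients of every degree admit confidence intervals that are valid at each sample size under a bound on top income shares. The proposed interval is efficient in the regular case. Its length has the optimal order under heavy tails and under strict dominance with power tails. We have not determined the optimal order at dominance for upward coefficients with $m\ge2$, and we have not treated the stochastic and inverse stochastic dominance coefficients. Numerical performance also remains to be studied, since the second order corrections in (2.4) may be sizable in small samples.

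## Appendix A Proofs

The letters $C$ and $k$ denote positive constants that may change from line to line. Stochastic orders refer to the joint law of the data and the weights. By Markov's inequality, if a bootstrap variable is $O_p(b_n)$, then so are its conditional quantiles at levels in $[\alpha/8,1-\alpha/8]$.

The procedure and $c$ are unchanged when either sample is rescaled, so in Section A.1 we take $\mu_1=\mu_2=1$. On an enlarged probability space, write $X_i^j=Q_j(U_i^j)$, where the $U_i^j$ are iid uniform within each sample and independent of the weights. A distribution with mean zero is assigned the Lorenz curve $L(p)=p$.

We use the map
$$g_\varepsilon(h)=(1-\varepsilon)\int h_+-\varepsilon\int h_-=\int\theta_{\varepsilon,\{h>0\}}h=(\mathcal F(h)-\varepsilon)\|h\|_1,$$
which is $1$-Lipschitz in $\|\cdot\|_1$. On $A_0\triangle\{\phi+h>0\}$ we have $|\phi|+|\phi+h|=|h|$. Hence
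$$\int_{A_0\triangle\{\phi+h>0\}}|\phi+h|\le\|h\|_\infty\,\big|\{|\phi|\le\|h\|_\infty\}\big| .\tag{A.1}$$
Together with (2.1), this shows that if $|\{\phi=0\}|=0$, then
$$\mathcal F(\phi+h)=c+\frac{\int\theta_{c,A_0}h}{\|\phi\|_1}+o(\|h\|_\infty)\quad\text{as }\|h\|_\infty\to0.\tag{A.2}$$

### A.1 Proofs for Section 2

The theorem of Vlassis and Thomas (2026), restated in Ramdas and Martinez-Taboada (2026, Appendix B), is as follows. Let $Y_1,\dots,Y_N$ be independent and nonnegative with $\mathbb EY_i\le1$. They need not be identically distributed. Let $(D_0,\dots,D_N)$ be an independent $\mathrm{Dirichlet}(1,\dots,1)$ vector. Then $K=\mathbb P(\sum_{i\ge1}D_iY_i\le1\mid Y)$ satisfies $\mathbb P(K\le\gamma)\le\gamma$ for every $\gamma\in(0,1)$.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$ be independent, with $\mathbb E\xi_i\ge0$ and $\xi_i\le B$ for a constant $B\ge0$. Let $W_0,\dots,W_N$ be iid standard exponential and independent of $\xi$. Then $K=\mathbb P(\sum_{i\ge1}W_i\xi_i+BW_0\ge0\mid\xi)$ satisfies $\mathbb P(K\le\gamma)\le\gamma$ for every $\gamma\in(0,1)$.*

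**Proof.** If $B=0$, then every $\xi_i$ vanishes and $K=1$. Otherwise apply the theorem with $Y_i=1-\xi_i/B$ and $D_i=W_i/\sum_{l=0}^NW_l$. ∎

Part (ii) of the next lemma is a form of Lemma 2.4 of Beare and Kaji (2026).

**Lemma A.2.** *Let $F$ and $G$ be CDFs on $[0,\infty)$ with means $1$ and $\mu_G<\infty$. Let $\psi$ be the influence function at $F$.*

*(i) $\|L_G-L_F\|_\infty\le2\sup_{q\ge0}|\int(x\wedge q)\,\mathrm d(G-F)(x)|$.*

*(ii) $\|\mu_G(L_G-L_F)-\int\psi(x,\cdot)\,\mathrm dG(x)\|_1=\frac12\int_0^\infty(G-F)^2$.*

*(iii) For iid nonnegative integrable $Y_i$,*
$$\mathbb E\sup_{q\ge 0}\Big|\sum_{i=1}^n\{Y_i\wedge q-\mathbb E(Y_i\wedge q)\}\Big|\le4\,\mathbb E\Big(\sum_{i=1}^nY_i^2\Big)^{1/2}.$$

**Proof.** We have
$$\mu_GL_G(p)=\int_0^\infty(p-G(x))_+\,\mathrm dx=\sup_{q\ge0}\Big\{\int(x\wedge q)\,\mathrm dG(x)-(1-p)q\Big\}.$$
So the supremum in (i) bounds $|\mu_GL_G(p)-L_F(p)|$ for all $p\in[0,1]$, and in particular it bounds $|\mu_G-1|$. Now (i) follows from $L_G-L_F=(\mu_GL_G-L_F)-(\mu_G-1)L_G$.

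The function in (ii) equals $\int_0^\infty[(p-G(x))_+-(p-G(x))1\{F(x)<p\}]\,\mathrm dx$. The integrand is $|p-G(x)|$ for $p$ between $F(x)$ and $G(x)$, and zero otherwise. Integration in $p$ gives (ii).

For (iii), symmetrization with independent random signs $e_i$ costs a factor $2$. We can write $Y_{(i)}\wedge q=b_iY_{(i)}$ with $1\ge b_1\ge\dots\ge b_n\ge0$. Summation by parts bounds the symmetrized sum by $\max_l|\sum_{i\le l}e_iY_{(i)}|$. Doob's $L^2$ inequality, applied given the $Y_i$, completes the proof. ∎

For one sample, let $\delta=\kappa/n$ and let $\mathcal E$ be the event that $\underline u_i\le U_{(i)}\le\overline u_i$ for all $i$. A union bound gives $\mathbb P(\mathcal E^c)\le2ne^{-\kappa}=a/n$.

**Lemma A.3.** *Let $d(y)=C\{\sqrt{\delta y(1-y)}+\delta\}$ for a suitable universal constant $C$. The following hold on $\mathcal E$.*

*(i) $\underline Q\le Q$ on $(0,1)$, and $Q\le\overline Q$ on $(0,1-\eta]$.*

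*(ii) If $\underline Q(p)\le x<\overline Q(p)$, then $x<X_{(n)}$ and $|p-F(x)|\le d(p)\wedge d(F(x))$.*

*(iii) If Assumption 2.2 holds, $\kappa\tau<1$, and $\underline\mu>0$, then $\underline\mu\le1\le\overline\mu$ and $\underline L\le L\le\overline L$.*

**Proof.** Part (i) follows from the monotonicity of $Q$.

For (ii), put $X_{(0)}=\underline u_0=0$ and choose $i\le n-1$ with $X_{(i)}\le x<X_{(i+1)}$. The definitions of $\underline Q$ and $\overline Q$ give $p\in J=[\underline u_i,\overline u_{i+1}]$. On $\mathcal E$, we also have $F(x)\in J$. By the relation between beta and binomial laws,
$$\mathbb P(\mathrm{Bin}(n,\underline u_i)\ge i)\ge e^{-\kappa},\qquad\mathbb P(\mathrm{Bin}(n,\overline u_{i+1})\le i)=e^{-\kappa}.$$
Bernstein's inequality therefore bounds each of $i/n-\underline u_i$ and $\overline u_{i+1}-i/n$ by $\sqrt{2\delta v(1-v)}+\delta$, where $v$ is the corresponding endpoint of $J$. Thus $|J|\le2\sqrt{2\delta\{y(1-y)+|J|\}}+2\delta$ for every $y\in J$. This implies $|J|\le d(y)$.

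For (iii), the function $v\mapsto1-L(1-v)$ is increasing and concave and vanishes at $0$. Hence $1-L(1-\eta)\le(1\vee n\eta)\tau\le\kappa\tau$. It follows that $1-\kappa\tau\le\int_0^{1-\eta}Q\le\int\overline Q$. The remaining claims follow from (i). ∎

Define the nonrandom number $\lambda=\{\int\sqrt{\tau_0}/(\sqrt{\tau_0}+|\phi|)\}^{1/4}\in(0,1]$.

**Lemma A.4.** *Under Assumptions 2.1 and 2.2, there is an event $\mathcal G\subset\mathcal E_1\cap\mathcal E_2$ with*
$$\mathbb P(\mathcal G^c)\le a(n_1^{-1}+n_2^{-1}+2\lambda)$$
*on which either the default interval $[0,1]$ is reported, or $\lambda\le\hat\lambda$ and $A_0\in\mathcal A$.*

**Proof.** Consider one sample. Assumption 2.2 gives $Q(1-1/n)\le n\tau$, so
$$\mathbb E(X-n\tau)_+\le\int_{1-1/n}^1Q\le\tau.\tag{A.3}$$
Put $Y_i=X_i\wedge n\tau$, $V=n^{-1}(\sum_iY_i^2)^{1/2}$, and $v=(\mathbb EV^2)^{1/2}$. Then $0<v^2\le\tau$ and $\mathrm{Var}(V^2)\le\tau^2v^2$. Therefore $\mathbb E|V-v|\le\mathbb E|V^2-v^2|/v\le\tau$. Lemma A.2(i), Lemma A.2(iii) applied to the $Y_i$, and (A.3) give $\mathbb E\|\hat L-L\|_\infty\le8v+4\tau$.

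Let $\Delta=\|\hat\phi-\phi\|_\infty$, $b=\sum_j(8v_j+4\tau_j)\le24\sqrt{\tau_0}$, and $y=1/(a\lambda)\ge1$. Let $\mathcal G$ be the part of $\mathcal E_1\cap\mathcal E_2$ on which
$$\Delta\le by\quad\text{and}\quad\sum_j|V_j-v_j|\le2\tau_0y .$$
Markov's inequality gives the bound on $\mathbb P(\mathcal G^c)$. On $\mathcal G$, we have $b\le8y(V_1+V_2+3\tau_0)$ and $1+\Delta/\sqrt{\tau_0}\le25y$. Use (A.1) and the inequality $1\{|\phi|\le\Delta\}\le(\sqrt{\tau_0}+\Delta)/(\sqrt{\tau_0}+|\phi|)$ to obtain
$$\int_{A_0\triangle\hat A}|\hat\phi|\le\Delta\Big(1+\frac\Delta{\sqrt{\tau_0}}\Big)\lambda^4\le200\,a^{-3}\lambda\,(V_1+V_2+3\tau_0).$$
Outside the default case, Lemma A.3(iii) gives $\underline\phi\le\phi\le\overline\phi$, $\lambda\le\hat\lambda$, and $V_j\le\hat V_j$. So $A_0$ satisfies (2.3). ∎

**Proof of Proposition 2.1.** For each sample and $p\le1-\eta$, define
$$\psi^+=\psi,\qquad\psi^-(x,p)=\psi(x,p)+L(p)\{(x-n\tau)_+-\tau\},\qquad b^+=Q,\qquad b^-=Q+2n\tau L .$$
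Set all four functions to zero for $p>1-\eta$. They are nonrandom. We have $\psi^+\le b^+$ and $\mathbb E\psi^+(X,p)=0$. For $p\le 1-\eta$,
$$\psi^-(x,p)=x\wedge Q(p)-(1-p)Q(p)-L(p)\{x\wedge n\tau+\tau\}\ge-b^-(p),$$
and $\mathbb E\psi^-(X,p)\le0$ by (A.3).

Work on $\mathcal G$ and outside the default case. The box in (2.4) contains $(Q(p),L(p),1)$, and at this point $S^*=L(p)+n^{-1}\sum_iW_i\psi(X_i,p)$. Since $\psi^-\ge\psi-\tau L$ for $p\le 1-\eta$,
$$\overline L^*\ge L+\frac1n\Big\{\sum_iW_i\psi^+(X_i,\cdot)+W_0b^+\Big\},\qquad
\underline L^*\le L+\frac1n\Big\{\sum_iW_i\psi^-(X_i,\cdot)-W_0b^-\Big\}.\tag{A.4}$$
For $p>1-\eta$, these inequalities hold by Lemma A.3(iii).

Let $\Theta(h)=\int\theta_{c,A_0}\mathcal Ih$. This is a nonrandom positive linear functional, and $\Theta(L_2-L_1)=0$ by (2.1). Give $X_i^2$ the score $\Theta(\psi_2^+(X_i^2,\cdot))/n_2$, and give $X_i^1$ the score $-\Theta(\psi_1^-(X_i^1,\cdot))/n_1$. Let $\xi_l$ be the sum of the scores in unit $l$. The $\xi_l$ are independent, have nonnegative means, and are at most
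$$B=\Theta(b_2^+)/n_2+\Theta(b_1^-)/n_1<\infty.$$
By (A.4), for all values of the weights,
$$\int\theta_{c,A_0}\overline\phi^*\ge\sum_lW_l\xi_l+BW_0 .\tag{A.5}$$
Because $A_0\in\mathcal A$, we have $\overline c^*\ge c$ whenever the right side of (A.5) is nonnegative.

Let $K$ be as in Lemma A.1, and put $\gamma=\alpha/2-a(n_1^{-1}+n_2^{-1}+2\lambda)$. This number is nonrandom, and $\hat\gamma\le\gamma$ on the event considered. If $c>\overline c$ there, then
$$K\le\mathbb P(\overline c^*\ge c\mid\text{data})\le\hat\gamma\le\gamma .$$
Hence $\mathbb P(c>\overline c)\le\mathbb P(\mathcal G^c)+\gamma\le\alpha/2$. For $\underline c$, repeat the argument with $-\underline\phi^*=\mathcal I(\overline L_1^*-\underline L_2^*)$ and the same functional $\Theta$.

For Remark 2.2, count the draws in which the right side of (A.5) is nonnegative. Given the data, this count is $\mathrm{Bin}(n_B,K)$. Since $K$ stochastically dominates a uniform variable, the count dominates the uniform law on $\{0,\dots,n_B\}$. It is therefore smaller than $\lfloor\gamma(n_B+1)\rfloor$ with probability at most $\gamma$. ∎

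For one sample, define
$$Z^*(p)=\frac1n\sum_iW_i\psi(X_i,p),\qquad\mu^*=\frac1n\sum_iW_iX_i,\qquad\Xi(x)=\frac1n\sum_iW_i\{1(X_i\le x)-F(x)\}.$$
Direct calculation gives
$$S^*-L=\frac{Z^*+D}\nu+(\ell-L)\Big(1-\frac{\mu^*}\nu\Big),\qquad
D=\int_{Q(p)}^q\{\hat W(p-F(x))-\Xi(x)\}\,\mathrm dx .\tag{A.6}$$

**Lemma A.5.** *Let $1<s\le2$, $r=n^{1/s-1}$, and $\tau=O(r)$. Along any sequence of CDFs with mean $1$ and $\mathbb EX^s\le M^s$:*

*(i) $\sup_p\mathbb E|Z^*(p)|=O(r)$, and $|\mu^*-1|+\|\hat L-L\|_\infty+\hat V=O_p(r)$.*

*(ii) $|\underline\mu-1|+|\overline\mu-1|+\|\underline L-L\|_\infty+\|\overline L-L\|_\infty=O_p(\kappa r)$.*

*(iii) $\|\underline L^*-L-Z^*\|_1+\|\overline L^*-L-Z^*\|_1=O_p(\tau+\kappa^2r^2)$.*

**Proof.** We may work on $\mathcal E$. We have $X_{(n)}\le(\sum_iX_i^2)^{1/2}\le(\sum_iX_i^s)^{1/s}$, and the last term has mean at most $Mn^{1/s}$. For $x_0\ge1$, the Cauchy–Schwarz inequality gives
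$$\int_1^{x_0}\sqrt{1-F}\le\Big(\int_0^\infty x^{s-1}(1-F(x))\,\mathrm dx\int_1^{x_0}x^{1-s}\,\mathrm dx\Big)^{1/2}\le(M^sx_0^{2-s}\log x_0)^{1/2}.$$
By Fubini's theorem and Lemma A.3(ii),
$$\int(\overline Q-\underline Q)\le2\int_0^{X_{(n)}}d(F(x))\,\mathrm dx=O_p\big(\sqrt{\delta\kappa}\,n^{1/s-1/2}+\delta n^{1/s}\big)=O_p(\kappa r).\tag{A.7}$$
Also $\int_{1-\eta}^1Q\le M\eta^{1-1/s}\le M\kappa r$. By Lemma A.3(i), both $\underline Q$ and $\overline Q$ are within $O_p(\kappa r)$ of $Q$ in $\|\cdot\|_1$. This proves (ii). In particular, the default interval is reported with vanishing probability.

For independent centered variables, $\mathbb E|\sum_i\xi_i|^s\le2\sum_i\mathbb E|\xi_i|^s$ (von Bahr and Esseen, 1965). This gives the bounds on $Z^*$ and $\mu^*$. The rest of (i) follows from Lemma A.2 and the bound on $(\sum_iX_i^2)^{1/2}$.

The functions $(e,v)\mapsto e\{1(v\le y)-y\}$, $y\in[0,1]$, form a Donsker class under the law of $(W_i,U_i)$. Hence $\sup_x|\Xi(x)|=O_p(n^{-1/2})$ uniformly in $F$. By Lemma A.3(ii), $|D|\le O_p(\sqrt\delta)(\overline Q-\underline Q)(p)$ uniformly over the box and $p\le1-\eta$. Combining (A.6), (A.7), (i), and (ii), we obtain
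$$\int_0^{1-\eta}\max|S^*-L-Z^*|=O_p(\kappa^2r^2).$$
The other terms in (2.4) contribute $O_p(n^{-1}+\tau)$. The interval $(1-\eta,1)$ contributes $O_p(\eta\kappa r)$. This proves (iii). ∎

**Proof of Proposition 2.2.** Note that $\sigma_n\asymp T_n^{-1/2}$. Let $Z_j$ be $Z_j^*$ with all weights equal to one. Put $\mathbb Z=\mathcal I(Z_2-Z_1)$ and $\mathbb Z^*=\mathcal I(Z_2^*-Z_1^*)$. Apply Lemma A.5 with $s=2$. Also apply Lemma A.2(ii) to the empirical CDFs, noting that $\mathbb E\int_0^\infty(\hat F_j-F_j)^2\le1/n_j$. This gives
$$\|\hat\phi-\phi-\mathbb Z\|_1+\|\overline\phi^*-\phi-\mathbb Z^*\|_1+\|\underline\phi^*-\phi-\mathbb Z^*\|_1=o_p(\sigma_n).$$
Moreover, $\|\hat\phi-\phi\|_\infty=O_p(\sigma_n)$ and $\sup_p\mathbb E(|\mathbb Z(p)|+|\mathbb Z^*(p)|)=O(\sigma_n)$. By (A.2), $\hat c=c+H_n+o_p(\sigma_n)$.

The nonrandom sets $B_n=\{|\phi|\le T_n^{-1/4}\}$ satisfy $|B_n|\to0$. With probability tending to one, $\hat\phi$, $\underline\phi$, and $\overline\phi$ are all uniformly within $T_n^{-1/4}/2$ of $\phi$. On that event, $A\triangle A_0\subset B_n$ for every $A\in\mathcal A$, and
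$$\hat\lambda^4\le|B_n|+2T_n^{1/4}\sqrt{\tau_0}\to0 .$$
Hence $\hat N=o_p(\sigma_n)$ and $\hat\gamma\to_p\alpha/2$. By (A.1) and (2.3), on the same event,
$$\sup_{A\in\mathcal A}\int_{A\triangle A_0}|\overline\phi^*|\le\hat N+\|\hat\phi-\phi\|_\infty|B_n|+\int_{B_n}|\overline\phi^*-\hat\phi|=o_p(\sigma_n).$$
Therefore, uniformly in $\varepsilon\in[0,1]$ and $A\in\mathcal A$,
$$\int\theta_{\varepsilon,A}\overline\phi^*=(c-\varepsilon)\{\|\phi\|_1+o_p(1)\}+\int\theta_{c,A_0}\mathbb Z^*+o_p(\sigma_n).$$
The same expansion holds for $\underline\phi^*$.

Write $H_n=\sum_l\zeta_l$ as a sum over units. Since $0<c<1$, both $\overline c^*$ and $\underline c^*$ equal
$$c+\sum_lW_l\zeta_l+o_p(\sigma_n)=\hat c+\sum_l(W_l-1)\zeta_l+o_p(\sigma_n).$$
The functions $f_j$ are fixed and square integrable, so $\sum_l\zeta_l^2/\sigma_n^2\to_p1$ and $\max_l|\zeta_l|/\sigma_n\to_p0$. By Lindeberg's theorem, the conditional law of $\sum_l(W_l-1)\zeta_l/\sigma_n$ tends in probability to the standard normal law. This gives the expansions of the endpoints. The coverage claim follows because $H_n/\sigma_n$ is asymptotically standard normal. ∎

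**Proof of Proposition 2.3.** (i) For every $\varepsilon$ and every $A\in\mathcal A$, condition (2.3) gives $|\int\theta_{\varepsilon,A}\hat\phi-g_\varepsilon(\hat\phi)|\le\hat N$. Hence
$$\Big|\int\theta_{\varepsilon,A}\overline\phi^*-(c-\varepsilon)\|\phi\|_1\Big|\le\|\overline\phi^*-\hat\phi\|_1+\hat N+\|\hat\phi-\phi\|_1 .$$
The right side is $O_p(r_n)$ by Lemma A.5 with exponent $s\wedge2$. Thus $|\overline c^*-c|=O_p(r_n/\|\phi\|_1)$. The same holds for $\underline c^*$, and hence for the conditional quantiles.

(ii) Put $t_n=T_n^{1/s-1}$ and $v_n=t_n^{1/\beta_1}$. Since $\beta_1>1-1/s$, the product $T_nv_n$ grows as a positive power of $T_n$. Write
$$p'=p\vee v_n,\qquad p''=(1-p)\vee v_n,\qquad\omega_n(p)=(p')^{\beta_0}(p'')^{\beta_1}.$$
We first show that for each sample, uniformly in $p\le1-\eta$,
$$|\overline L^*-L|+|\underline L^*-L|\le o_p(1)\,\omega_n(p)+O_p(t_n)1\{p>1/8\}.\tag{A.8}$$

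Because $L_2\le L_1$, both curves obey the first two bounds in Assumption 2.3. By monotonicity, $Q(p)\le Cp^{\beta_0-1}$ for $p\le1/2$, and $Q(1-v)\le Cv^{\beta_1-1}$ for $0<v<1$. For $x\ge0$, define
$$\chi(x)=d(F(x))1\{x<X_{(n)}\}+|\Xi(x)|,\qquad\Pi_0(v)=\int_{\{F\le v\}}\chi(x)\,\mathrm dx,\qquad\Pi_1(v)=\int_{\{1-F\le v\}}\chi(x)\,\mathrm dx .$$
We have $\mathbb P(x<X_{(n)})\le n(1-F(x))$ and $\mathbb E|\Xi|\le\min\{\sqrt{2F(1-F)/n},\,2(1-F)\}$.

For $v_n\le v\le1/4$, these bounds give
$$\mathbb E\Pi_0(v)\le C\kappa\sqrt{v/n}\;Q(2v)\le C\kappa\,v^{\beta_0}(nv)^{-1/2}.$$
They also give $\mathbb E\chi\le C\kappa\min\{\sqrt{(1-F)/n},\,1-F\}\le C\kappa\,n^{-\beta_1/2}(1-F)^{1-\beta_1/2}$. By Fubini's theorem, for $v\le1$,
$$\mathbb E\Pi_1(v)\le C\kappa\,n^{-\beta_1/2}\int_0^vy^{-\beta_1/2}Q(1-y)\,\mathrm dy\le C\kappa\,v^{\beta_1}(nv)^{-\beta_1/2}.$$
Both $\Pi_0$ and $\Pi_1$ are nondecreasing and at most $\Pi_1(1)$. Divide the two bounds by $v^{\beta_0}$ and $v^{\beta_1}$, and sum over the dyadic multiples of $v_n$. This yields
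$$\sup_{v\ge v_n}\{\Pi_0(v)v^{-\beta_0}+\Pi_1(v)v^{-\beta_1}\}=O_p\big(\kappa(nv_n)^{-\beta_1/2}\big)=o_p(1).$$

We now bound the terms in (A.6) and (2.4) on $\mathcal E$. Since
$$Z^*(p)=-(1-L(p))\int_0^{Q(p)}\Xi+L(p)\int_{Q(p)}^\infty\Xi,$$
we have $|Z^*|\le(1-L)\Pi_0(p')+L\,\Pi_1(p'')=o_p(1)\omega_n$. For large $n$, we have $d(p)\le p'\wedge p''$ for all $p$. One of $p'$ and $p''$ is at least $1/2$, so Lemma A.3(ii) gives
$$|D|\le(1+\hat W)\min\{\Pi_0(2p'),\Pi_1(2p'')\}=o_p(1)\omega_n .$$
Three terms remain:
$$(\ell-L)(1-\mu^*/\nu),\qquad W_0\overline Q/(n\underline\mu),\qquad\tau\overline L(\hat W+2W_0).$$
For $p>1/8$, they are $O_p(\kappa^2r_n^2+t_n)=O_p(t_n)$, by Lemma A.5 and $X_{(n)}=O_p(n^{1/s})$. For $p\le1/8$, Lemma A.3 shows that $x<\overline Q(p)$ implies $F(x)\le2p'$. Hence $\overline Q(p)\le Q(3p')\le C(p')^{\beta_0-1}$ and $\overline L(p)\le C(p')^{\beta_0}/\underline\mu$. The three terms are then
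$$O_p\big(\kappa r_n+(nv_n)^{-1}+t_n\big)(p')^{\beta_0}=o_p(1)\omega_n .$$
This proves (A.8).

Let $h=\overline L_2^*-\underline L_1^*$. On $(1-\eta_j,1)$, the error in curve $j$ is at most $\kappa_j\tau_j$, and $\eta_j\kappa_j\tau_j=o(t_nv_n)$. Recall that $t_n=v_n^{\beta_1}$. By (A.8) and Assumption 2.3, for each $\epsilon>0$ there are $K_1,K_2\ge1$ such that, with probability at least $1-\epsilon$ for large $T_n$,
$$h\le-\frac{\omega_n}{2C_0}\ \text{ on }[v_n,1-K_1v_n],\qquad\int h_+\le K_2v_n^{1+\beta_1}.$$
If $m\ge2$ and $w=d$, we use the first bound for $y\in[v/4,v/2]$ to obtain
$$\mathcal Ih(1-v)=\int_0^v\frac{(v-y)^{m-2}}{(m-2)!}h(1-y)\,\mathrm dy\le v^{m-2}\big(K_2v_n^{1+\beta_1}-kv^{1+\beta_1}1\{v\ge4K_1v_n\}\big).$$
The right side is positive only for $v$ below a constant multiple of $v_n$. Thus, for $m=1$ as well,
$$\int(\overline\phi^*)_+=O_p(v_n^{m+\beta_1})=O_p(\rho_n).$$

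Finally, $\phi$ is continuous and negative on $[1/4,3/4]$. With probability tending to one, no $A\in\mathcal A$ meets this interval. On that event,
$$\sup_{A\in\mathcal A}\int\theta_{\varepsilon,A}\overline\phi^*\le\int(\overline\phi^*)_+-\varepsilon\int_{1/4}^{3/4}(\overline\phi^*)_- .$$
The last integral tends in probability to a positive constant. Hence $\overline c^*$ and $\overline c$ are $O_p(\rho_n)$. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.1.** Choose the unit of income so that $\mu_1=1$. For $\pi\in(0,1)$ and $t>0$, replace $Q_1$ by $Q_1+(t/\pi)1_{(1-\pi,1)}$. Keep the $U_i^1$ and the second sample unchanged. In either sampling framework, the data change with probability at most $n_1\pi$. The new difference function is
$$\tilde\phi=\phi+t'\,\mathcal I(L_1-L_\pi),\qquad t'=\frac t{1+t},\qquad L_\pi(p)=\frac{(p-1+\pi)_+}\pi .\tag{A.9}$$
Let $\tilde c=\mathcal F(\tilde\phi)$.

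Take $\pi=(1/2-\alpha)/n_1$ and $t=(M-M_0)\pi^{1-1/s}$. By Minkowski's inequality, the new law is in $\mathcal M(s,M)$. Under the original law, $\mathrm{CI}'$ therefore contains both $c$ and $\tilde c$ with probability at least $1-2\alpha-n_1\pi=1/2-\alpha$. It remains to bound $\tilde c-c$ from below.

(i) By symmetry, assume $n_1\le n_2$, so that $t'\asymp r_n$. Since $L_1(p)\ge\{1-M(1-p)^{1-1/s}\}_+$, the norm $\|\mathcal IL_1\|_1$ is bounded away from zero over the class. The integrand defining $g_c$ has slopes in $[c_0,1]$, and $g_c(\phi)=0$. Hence, for large $T_n$,
$$\tilde c-c=\frac{g_c(\tilde\phi)}{\|\tilde\phi\|_1}\ge\frac{t'(c_0\|\mathcal IL_1\|_1-\pi)}{\|\phi\|_1+t'}\ge k\Big(1\wedge\frac{r_n}{\|\phi\|_1}\Big).$$

(ii) Let $v=\{t'/(4C_0)\}^{1/\beta_1}$, so that $\pi=o(v)$. For large $T_n$ and $p\ge1-v$, we have $L_1(p)\ge1/2$ and $L_1(p)-L_2(p)\le t'/4$. For these $p$, it follows that $L_2-L_1+t'(L_1-L_\pi)\ge t'(1/4-L_\pi)$. Since $\|\tilde\phi\|_1\le1$,
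$$\tilde c\ge\int_{1-v}^1\tilde\phi\ge t'\int_0^v\frac{(v-y)^{m-1}}{(m-1)!}\Big\{\frac14-L_\pi(1-y)\Big\}\mathrm dy\ge t'v^{m-1}\Big(\frac v{4\,m!}-\pi\Big)\ge k\rho_n .$$
As $c=0$, this completes the proof. ∎

**Proof of Proposition 3.2.** The equality follows from Proposition 2.2. For the inequality, we use the classical local tilting argument.

Fix $\epsilon\in(0,1/2)$. Replace $f_1$ and $f_2$ in $H_n$ by bounded centered approximations. This gives a sum over units $H_n'=\sum_l\zeta_l'$, and the approximations can be chosen so that $\mathrm{Var}(H_n-H_n')\le\epsilon^2\sigma_n^2$ for large $T_n$. Put $y=x/(1-2\epsilon)$. Define $\tilde{\mathbb P}$ by multiplying the law of unit $l$ by $1+y\zeta_l'/\sigma_n$.

These factors are uniformly $1+O(T_n^{-1/2})$. So $\tilde{\mathbb P}$ belongs to $\mathcal M(s,M)$ for large $T_n$, and its marginals satisfy $|\tilde F_j-F_j|\le CT_n^{-1/2}(1-F_j)$. By Lemma A.2(i), (ii), and (A.2), its coefficient $\tilde c$ satisfies
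$$\tilde c-c=\tilde{\mathbb E}H_n+o(\sigma_n)=y\,\mathrm{Cov}(H_n,H_n')/\sigma_n+o(\sigma_n)\ge\{y(1-\epsilon)+o(1)\}\sigma_n .$$
This exceeds $x\sigma_n$ for large $T_n$. Hence $\tilde{\mathbb P}(\overline c\,'<c+x\sigma_n)\le\alpha/2$.

Consider any subsequence along which $\mathrm{Var}(H_n')^{1/2}/\sigma_n$ converges, say to $\varsigma\in[1-\epsilon,1+\epsilon]$. Under $\mathbb P$, the log likelihood ratio $\sum_l\log(1+y\zeta_l'/\sigma_n)$ converges in law to $N(-y^2\varsigma^2/2,\,y^2\varsigma^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give
$$\limsup\mathbb P(\overline c\,'<c+x\sigma_n)\le\Phi(y(1+\epsilon)-z).$$
Let $\epsilon\downarrow0$. For lower bounds, reverse the sign of the tilt. ∎

**Proof of Proposition 3.3.** (i) In (A.9), let $\pi\to0$ and $t\to\infty$ with the sample sizes fixed. Then $\tilde\phi\to\mathcal IL_2\ge0$ in $\|\cdot\|_1$, so $\tilde c\to1$. Under the original law, the interval contains $\tilde c$ with probability at least $1-\alpha-n_1\pi$. Its upper endpoint therefore equals $1$ with probability at least $1-\alpha$. Perturbing the second population shows that its lower endpoint equals $0$ with probability at least $1-\alpha$.

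(ii) Let $Y$ have mean $5/2$ and a continuous density that is positive exactly on $(2,3)$. Let $F_1^0$ and $F_2^0$ be the CDFs of $Y$ and $3Y-5$. Their Lorenz curves satisfy $L_1^0>L_2^0$ on $(0,1)$. Choose $p_0>0$ with $Q_2^0(p_0)<3/2$ and $Q_2^0(1-p_0)>7/2$. With probability tending to one, $\hat\phi<0$ on $(0,1)$. On $[p_0,1-p_0]$ this follows from uniform consistency. On the two end intervals it follows by comparing the slopes of the empirical curves.

Let $G$ be the standard exponential CDF, and put
$$F_1=(1-n^{-2})F_1^0+n^{-2}G,\qquad F_2=(1-n^{-3})F_2^0+n^{-3}G .$$
These laws have the stated densities and moments. As $p\downarrow0$, we have $Q_1(p)\sim n^2p$ and $Q_2(p)\sim n^3p$. So, for large $n$, $L_2>L_1$ near zero and $L_1(1/2)>L_2(1/2)$, which gives $0<c<1$. With probability tending to one, no observation comes from $G$, and so $\hat\phi<0$ on $(0,1)$.

On this event $\hat c=0$. The estimated derivative of Song and Sun (2025) reduces to $h\mapsto\int_{\hat B_0}h_+/\|\hat\phi\|_1\ge0$, where $\hat B_0$ is their estimated contact set. Their endpoints are obtained by subtracting scaled bootstrap quantiles of this derivative from $\hat c$. Their interval therefore lies in $(-\infty,0]$ and misses $c$. ∎
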